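# REFILL: Worst-Case Optimal Marginal Loss for Switching in Semi-Bandits with Independent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal loss of a bandit algorithm is its switching cost plus its regret in excess of a baseline that switches for free. We ask how small it can be made against an arbitrary baseline, on all instances at once. Our algorithm, REFILL, wraps any combinatorial bandit algorithm with $K$ independent base arms and known horizon $n$. For any $\eta\in[1/n,1]$, it multiplies the expected number of plays of every super arm by at most $1+\eta$, and makes $\mathcal O(K\log(Kn)/\eta)$ switches in expectation. Nonlinear rewards and triggered arms are allowed, which covers cascading bandits and tabular episodic reinforcement learning.

For linear semi-bandits with independent $[0,1]$ outcomes, super arms of size $m\le K/4$, switching fee $\lambda\ge1$ and $n\ge(\lambda K)^6$, we prove that the optimal marginal loss, in the worst case over action families, baselines and instances, is
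$$\Theta\big(\lambda^{1/2}K^{3/4}(mn)^{1/4}\sqrt{\log n}\big),$$
with universal constants. This includes multi-armed bandits with $K\ge4$. For a constant fee, the exponent $1/4$ is already necessary with $\mathcal O(\log n)$ Bernoulli base arms. With $\mathcal O(\log n)$ dependent base arms, the marginal loss can be of the same order as the minimax regret.

## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, an agent pulls one arm per round and tries to keep its regret small. In the combinatorial version (CMAB), it plays a super arm and observes the base arms that this choice triggers [9]. Algorithms for these problems have been refined to the point where their leading constants matter [19, 20]. Most of them change their action freely.

When each change costs $\lambda$, the usual response is to design a new algorithm that works in batches. This can preserve the order of the worst-case regret, but it gives up the constants and any prior knowledge built into the original algorithm. The MSMR paper [1] proposes a more demanding criterion, the *marginal loss*: the switching cost plus the regret in excess of a baseline. It obtains $\mathcal O(\lambda\sqrt{\log n})$ on a fixed instance, with the standard regret upper bounds of UCB and CUCB as the baseline.

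This leaves two questions. **(1) The choice of baseline.** An upper bound can be far above the regret that an algorithm actually incurs. Can we compete with the actual regret of any given algorithm? **(2) Arms with similar rewards.** The constants in a fixed-instance bound grow as the gaps shrink. What is the smallest marginal loss that holds on all instances simultaneously?

**Table 1: Marginal loss guarantees.** The CMAB results of this paper assume independent base arms. The last two rows assume $K\ge4m$, $\lambda\ge1$ and $n\ge(\lambda K)^6$.

| Setting | Method | Baseline | Instances | Marginal loss |
|---|---|---|---|---|
| Parametric MAB | Block allocation [2] | Lai–Robbins bound | fixed | $o(\log n)$ |
| MAB, CMAB | MSMR [1] | UCB or CUCB bound | fixed | $\mathcal O(\lambda\sqrt{\log n})$ |
| MAB | Batched elimination [8, 14] | any algorithm | all | $\tilde{\mathcal O}(\sqrt{Kn}+\lambda K)$ |
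| Linear CMAB | REFILL | any algorithm | all | $\mathcal O(\lambda^{1/2}K^{3/4}(mn)^{1/4}\sqrt{\log n})$ |
| Linear CMAB, worst family | Our lower bound | worst case | all | $\Omega(\lambda^{1/2}K^{3/4}(mn)^{1/4}\sqrt{\log n})$ |

We answer both questions by running the baseline on stored observations. For MAB this is easy: keep a buffer for each arm and refill it in geometrically growing blocks. For CMAB, a buffer for each super arm may require exponentially many switches. A buffer for each base arm has a different problem. Refilling one buffer also fills others, at rates that may be unknown, and the surplus is paid for in regret.

REFILL resolves this with three modules: *serving from stacks*, *refilling until overflow*, and *capacity growth*. The first two preserve a simple distribution on the stored data. As a result, they answer each request with exactly the right distribution, using exactly one play in expectation. They need no knowledge of rewards or triggering probabilities.

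Our contributions are as follows.

- We reduce the number of switches of any CMAB algorithm with independent base arms to $\mathcal O(K\log(Kn)/\eta)$, at a factor $1+\eta$ in its regret on every instance (Theorem 5.2). The bound does not depend on the number of super arms.
- We determine the worst-case marginal loss of linear semi-bandits up to universal constants, under the conditions of Table 1 (Corollary 5.6). Even the factor $\sqrt{\log n}$ is necessary.
- We show that the exponent $1/4$ persists with logarithmically many Bernoulli arms (Theorem 5.7), and that independence cannot be dropped (Theorem 5.8).

## 2 Related Works

**Phased Bandits.** Agrawal, Hegde and Teneketzis [2] attain the Lai–Robbins bound with $o(\log n)$ switches. For two arms and a known horizon, a constant expected number of batches suffices [15]. In the worst case, $\mathcal O(K\log\log n)$ switches give regret $\tilde{\mathcal O}(\sqrt{Kn})$ [8, 14], and Simchi-Levi and Xu [23] determine the rates for smaller budgets. Similar results hold in reinforcement learning [7, 21]. Several of these algorithms switch less often than ours, but their guarantees do not preserve the regret of a given algorithm on every instance.

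**Switching Cost.** Against an oblivious adversary, unit switching costs raise the minimax regret to $\tilde\Theta(n^{2/3})$ [10]. Gan [13] determines the logarithmic factor, and Dong and Tan [12] treat combinatorial actions. In the stochastic problem with a fixed fee, the effect is of lower order, and the marginal loss of [1] isolates it.

**Techniques.** Feeding a black-box algorithm from buffers appears in work on delayed feedback [16], and geometric blocks appear in UCB2 [5]. Together, these two ideas give the MAB case of Theorem 5.2. Preserving a uniform distribution in order to move rarely is the idea of Follow the Lazy Leader [18]. Our count of the plays in a refill is an argument of the type used for Kac's return-time formula [17]. To our knowledge, the stack construction that makes this work for overlapping and triggered super arms is new.

Our main lower bound uses Shamir's secret sharing [22], suboptimal arms that reveal the optimum (as in [3]), and the needle instances of [6]. The Bernoulli bound uses the classical square-root law for tracking with a fixed adjustment cost [11].

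## 3 Problem Setup

**Base Arms and Super Arms.** An instance $\nu=(\nu_1,\dots,\nu_K)$ gives the outcome law of each of $K\ge2$ base arms. Outcomes are independent across rounds and, except in Theorem 5.8, across arms.

A super arm $S$, from a finite family $\mathcal S$, is a known rule that queries base arms one at a time, each at most once. The outcomes seen so far in the round determine the next query, or the decision to stop. Playing $S$ reveals its *transcript*, which consists of the queried arms and their outcomes. We write $P_S$ for the law of the transcript. The expected reward $r_\nu(S)\in[0,K]$ is an arbitrary function of $S$ and $\nu$.

In a *linear semi-bandit*, outcomes lie in $[0,1]$, each super arm queries a fixed set of $m$ arms, and the reward is the sum of their outcomes. MAB is the case $m=1$.

**Regret.** Algorithms know the horizon $n\ge2$ and may be randomized. Let $N_S^A$ be the expected number of times that algorithm $A$ plays $S$, and let $\Delta_S=\max_{S'}r_\nu(S')-r_\nu(S)$. Then
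$$Reg^A_\nu=\sum_{S}\Delta_SN^A_S.$$

**Switching Cost.** The expected number of switches is $C^A_\nu=\mathbb E\sum_{t<n}\mathbb I(S_t\ne S_{t+1})$. Each costs $\lambda\ge1$.

**Marginal Loss.** The marginal loss of $A$ against a baseline $\pi$ is
$$ML_\nu(A,\pi)=Reg^A_\nu-Reg^\pi_\nu+\lambda C^A_\nu.$$
The definition in [1] also subtracts $\lambda K$. This term is of lower order in Corollary 5.6, and we omit it. For linear semi-bandits, define
$$\mathfrak M(K,m,n,\lambda)=\max_{\mathcal S}\ \sup_\pi\ \inf_A\ \sup_\nu\ ML_\nu(A,\pi).$$
Thus $A$ may depend on the family and on the baseline, but it must work on every instance.

## 4 Algorithms

REFILL runs a copy of $\pi$. We call the choices of this copy *requests*, and reserve the word *plays* for actual rounds. We add a clock arm $0$ with a constant outcome, which every super arm queries first. No observation is given to $\pi$ twice, so the clock ensures that answered requests never outnumber plays.

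**Serving from Stacks.** Arm $i\in\{0,\dots,K\}$ has a last-in-first-out stack of unused outcomes, with height $Q_i$ and capacity $c_i$. The stacks together form the *stock*. Given a request $S$, we run its query rule on the top entries. If the rule finishes without meeting an empty stack, the stock *serves* $S$. We then pop the queried entries and return them to $\pi$. Otherwise, we leave the stock unchanged and start a refill.

**Refilling until Overflow.** A transcript *fits* if $Q_i<c_i$ for every arm that it queries. A refill plays $S$ repeatedly and pushes each transcript that fits onto the stacks. The first transcript that does not fit is returned to $\pi$.

**Capacity Growth.** A small random fraction of the plays is *diverted* to a reserve, and the other plays are *kept*. Only kept plays take part in the refill rule. The reserve supplies the extra entries needed when capacities increase.

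**Algorithm 1** REFILL$(\pi,\eta)$

**Input:** baseline $\pi$, horizon $n$, parameter $\eta\in(0,1]$. Set
$$q=\eta/4,\qquad \ell=\ln\frac{K+1}{q},\qquad \kappa(T)=\max\{0,\lfloor qT/2-\ell\rfloor\}.$$
Stop as soon as $n$ plays have been made.

1. Start a fresh copy of $\pi$ with horizon $n$. Empty all stacks and reserves, and set $T_i=c_i=0$ for all $i$.
2. Get the next request $S$.
3. If the stock serves $S$, pop the transcript $Y$. Otherwise, play $S$ repeatedly, treating each play as follows.
   - With probability $q$, divert it: append each observed outcome to the reserve list of its arm.
   - If it is kept and fits, push it.
   - If it is kept and does not fit, call its transcript $Y$ and end the refill.
4. Return $Y$ to $\pi$. Increase $T_i$ by one for each arm queried in $Y$.
5. For each $i$ with $\kappa(T_i)>c_i$, do the following.
   - If reserve $i$ has fewer than $c_i+1$ entries, declare a *failure* and go to step 1.
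   - With probability $(Q_i+1)/(c_i+2)$, push entry number $c_i+1$ of reserve $i$ onto stack $i$.
   - Increase $c_i$ by one.
6. Go to step 2.

The algorithm never evaluates the reward function, and it calls no optimization oracle of its own.

## 5 Theoretical Analysis

For capacities $c=(c_i)$, let $\mathsf p_c$ be the following law of the stock. The heights $Q_i$ are independent and uniform on $\{0,\dots,c_i\}$. Given the heights, all entries are independent, and those in stack $i$ have law $\nu_i$.

**Lemma 5.1.** *Fix $S$ and suppose that the stock has law $\mathsf p_c$ before step 3. Then:*

1. *After step 3, the pair (stock, $Y$) has law $\mathsf p_c\otimes P_S$.*
2. *The expected number of kept plays in the step is exactly one.*
3. *Given $Y$, with queried set $U$, the probability that a refill took place is at most $\sum_{i\in U}1/(c_i+1)$.*

A served transcript is biased toward avoiding empty stacks, and an overflowing one is biased toward meeting full stacks. The lemma shows that these two biases cancel exactly.

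**Theorem 5.2 (Regret and switching cost).** *Let $A=\mathrm{REFILL}(\pi,\eta)$. On every instance with independent base arms,*
$$N^A_S\le(1+\eta)N^\pi_S\quad\text{for all }S,\qquad\text{and hence}\qquad Reg^A_\nu\le(1+\eta)Reg^\pi_\nu.$$
*Moreover, with $D=n-\max_SN^\pi_S$,*
$$C^A_\nu\le\frac{22(K+1)}{\eta}\,\ln\!\big(30(K+1)(D+1/\eta)\big).$$

If the optimal super arm is unique, then $D$ is at most $Reg^\pi_\nu$ divided by the smallest positive gap. This gives the following consequence.

**Corollary 5.3.** *Fix $\varepsilon\in(0,1)$ and an instance with independent base arms and a unique optimal super arm. Suppose that $Reg^\pi_\nu=\mathcal O(\log n)$. With $\eta=(\ln n)^{\varepsilon-1}$, REFILL has regret at most $Reg^\pi_\nu+\mathcal O((\log n)^\varepsilon)$ and makes $\mathcal O((\log n)^{1-\varepsilon}\log\log n)$ switches in expectation.*

Up to the factor $\log\log n$, this is the trade-off of [1]. It now holds against the actual regret of any such baseline. We next give a bound that is uniform over instances.

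**Theorem 5.4 (Marginal loss).** *Consider a class of instances with independent base arms on which some algorithm $\pi_0$ has regret at most $R_0$. For every baseline $\pi$, there is an algorithm $A$ such that, on every instance in the class,*
$$ML_\nu(A,\pi)\le \mathcal O\Big(\sqrt{\lambda KR_0\ln(Kn)}+\lambda K\ln(Kn)\Big).$$
*The constant is universal, and $A$ uses $\pi$ and $\pi_0$ only as black boxes.*

From now on, write $R=\sqrt{mKn}$. Every linear semi-bandit admits $R_0=2\sqrt2\,R$ (Fact A.1). All constants in the remaining statements of this section are universal.

**Theorem 5.5 (Lower bound).** *If $K\ge4m$, $n\ge256mK$ and $1\le\lambda\le R/K$, then*
$$\mathfrak M(K,m,n,\lambda)=\Omega\left(\sqrt{\lambda KR\,\ln\Big(2+\frac{R}{\lambda K^3}\Big)}\right).$$

**Corollary 5.6 (Optimal marginal loss).** *If $K\ge4m$, $\lambda\ge1$ and $n\ge(\lambda K)^6$, then*
$$\mathfrak M(K,m,n,\lambda)=\Theta\big(\lambda^{1/2}K^{3/4}(mn)^{1/4}\sqrt{\log n}\big).$$

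In particular, at the value of $\eta$ used to obtain this rate, the switching bound in Theorem 5.2 is optimal up to a constant.

The instances behind Theorem 5.5 encode information in outcomes with large finite supports. The exponent of $n$ does not depend on that device.

**Theorem 5.7 (Bernoulli arms).** *Let $n$ exceed a universal constant and let $1\le\lambda\le\sqrt n$. There are a linear semi-bandit with $K=4\lceil\log_2n\rceil$, two instances with independent Bernoulli arms, and a baseline, such that every algorithm has marginal loss $\Omega(\lambda^{1/2}n^{1/4})$ on one of the two instances.*

Finally, define $\mathfrak M^{\rm dep}$ like $\mathfrak M$, but allow the outcomes within a round to be dependent.

**Theorem 5.8 (Dependent arms).** *Under the conditions of Theorem 5.5,*
$$\mathfrak M^{\rm dep}(K,m,n,\lambda)=\Omega\left(\min\left\{R,\ \sqrt{\lambda R\binom{\lfloor K/2\rfloor}{m}}\right\}\right).$$

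For example, take $m=\lceil\log_2n\rceil$, $K=4m$, $\lambda=1$ and $n$ large. The worst-case marginal loss is then $\tilde\Theta(n^{1/4})$ with independent arms and $\Omega(\sqrt{mKn})$ with dependent arms.

## 6 Applications

**Cascading Bandits.** This is the model used in the experiments of [1]. A super arm is a list of independent Bernoulli items, queried until the first success. Here $R_0=\tilde{\mathcal O}(\sqrt{Kn})$ is achievable [24]. Theorem 5.4 therefore gives marginal loss $\tilde{\mathcal O}(\lambda^{1/2}K^{3/4}n^{1/4}+\lambda K)$ against any baseline. The bound does not depend on how rarely an item is examined.

**Episodic Reinforcement Learning.** Consider a tabular Markov decision process with $X$ states, $B$ actions, $H$ steps, a fixed initial state and rewards in $[0,1]$. A base arm is a triple (step, state, action), and its outcome is the reward together with the next state. A super arm is a deterministic policy, and $K=HXB$.

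By Theorem 5.2, for $\eta\in[1/n,1]$, any algorithm can be run for $n$ episodes with $\mathcal O(K\log(Kn)/\eta)$ expected policy changes, at a factor $1+\eta$ in regret. Using $R_0=\tilde{\mathcal O}(\sqrt{XBH^3n})$ from [25], the marginal loss is
$$\tilde{\mathcal O}\big(\lambda^{1/2}(XB)^{3/4}H^{5/4}n^{1/4}+\lambda HXB\big).$$

We claim only upper bounds for these two models.

## 7 Conclusion

With independent base arms, any combinatorial bandit algorithm can be adapted to switching costs by a wrapper that needs no knowledge of the reward function. For linear semi-bandits with $K\ge4m$ and long horizons, the resulting marginal loss is optimal in the worst case up to a universal constant.

Our lower bounds use specially designed baselines. They do not determine the marginal loss against a particular algorithm such as UCB, or for a fixed number of Bernoulli arms.

## A Preliminary Knowledge

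**Fact A.1** ([4]). For every family of $m$-subsets of $K$ arms, with outcomes in $[0,1]$, linear rewards and semi-bandit feedback, some algorithm has regret at most $2\sqrt{2mKn}$.

**Fact A.2** (see [20]). The divergence between Bernoulli laws with means $u,v\in[1/4,3/4]$ is at most $6(u-v)^2$. The divergence between two laws of a stopped bandit history is the expected sum, under the first law, of the divergences of the observations. Also, $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$ for every event $E$.

**Fact A.3.** If $0\le V\le n$, then
$$\big|\sqrt{\mathbb E_PV}-\sqrt{\mathbb E_{P'}V}\big|\le\sqrt{n\,\mathrm{KL}(P'\|P)}.$$
Indeed, by the triangle inequality in $L^2$, the square of the left side is at most $n\int(\sqrt{dP}-\sqrt{dP'})^2$. This integral is at most the divergence.

## B Proof of Lemma 5.1

**Pushing preserves measure.** For a set $U$ of arms, let $E_U$ be the set of vectors $(\omega_i)_{i\in U}$ on which $S$ queries exactly the arms in $U$. This is well defined, because the rule sees only the outcomes that it queries. On transcripts with queried set $U$, the measure $P_S$ is the restriction of $\bigotimes_{i\in U}\nu_i$ to $E_U$.

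Fix $U$ and a height vector $Q$ with $Q+\mathbf 1_U\le c$. Pushing is a bijection between the following two sets:

- pairs consisting of a stock with heights $Q$ and a transcript with queried set $U$;
- stocks with heights $Q+\mathbf 1_U$ whose top entries on $U$ lie in $E_U$.

Its inverse is popping. It carries $\mathsf p_c\otimes P_S$ on the first set to $\mathsf p_c$ on the second, because the height vectors $Q$ and $Q+\mathbf 1_U$ are equally likely.

As $(Q,U)$ varies, the first sets partition the pairs that fit, and the second sets partition the stocks that serve $S$. Hence pushing is a measure-preserving bijection
$$(\mathsf p_c\otimes P_S)\big|_{\text{fits}}\ \longleftrightarrow\ \mathsf p_c\big|_{\text{serves }S}.\tag{1}$$
In particular, on the event that no refill occurs, the output of step 3 has the sub-probability law $(\mathsf p_c\otimes P_S)|_{\text{fits}}$.

**The law of a refill.** Define the *depth* of a stock as the number of consecutive requests for $S$ that it can serve. The depth is at most $c_0$, since each request pops the clock stack. Let $\mathsf p^j$ be the restriction of $\mathsf p_c$ to stocks of depth $j$, so that $\sum_j\mathsf p^j=\mathsf p_c$.

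A push increases the depth by exactly one. By (1), it therefore carries $(\mathsf p^j\otimes P_S)|_{\text{fits}}$ to $\mathsf p^{j+1}$.

A refill starts exactly when the depth is zero. By induction on $j$, the stock just before the $(j+1)$-th kept play, on the event that this play occurs, has the sub-probability law $\mathsf p^j$. The expected number of kept plays is the sum of the masses of the $\mathsf p^j$, which is one. This proves part 2.

The refill ends at its first kept play that does not fit. On the event that a refill occurs, the output therefore has law
$$\sum_j(\mathsf p^j\otimes P_S)\big|_{\text{does not fit}}=(\mathsf p_c\otimes P_S)\big|_{\text{does not fit}}.$$
Adding the two cases proves part 1.

Finally, a refill occurred exactly when $Y$ does not fit the output stock, that is, when $Q_i=c_i$ for some $i\in U$. By part 1, each of these events has conditional probability $1/(c_i+1)$ given $Y$. This proves part 3. ∎

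## C Proof of Regret and Switching Cost (Theorem 5.2)

Ignore for now the limit of $n$ plays. A *run* starts at step 1 and ends at a failure, or when $n$ requests have been answered. Consider independent runs up to and including the first one that does not fail. That run contains at least $n$ plays, because of the clock arm. The actual algorithm consists of the first $n$ plays of this process, so it suffices to bound the plays and switches of the whole process.

### C.1 The probability of failure

Within a run, let $O_i$ count the plays that have observed arm $i$, and let $V_i$ count those that were diverted. The diversion coin is independent of the transcript, and
$$e^{q/2}(1-q+q/e)\le1.$$
So $\exp(qO_i/2-V_i)$ is a nonnegative supermartingale that starts at one.

No observation is returned twice, so $T_i\le O_i$. A failure at arm $i$ implies $V_i<\kappa(T_i)\le qO_i/2-\ell$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-\ell}$.

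A run therefore fails with probability at most $(K+1)e^{-\ell}=q$. Run number $r$ takes place with probability at most $q^{r-1}$, and this event is independent of that run's own randomness. Expected totals over the whole process are thus at most $1/(1-q)$ times those of a single run.

### C.2 An ideal run

Construct the outcomes of a run as follows. Toss each diversion coin before its play. Let the $j$-th diverted observation of arm $i$ be $Z_{i,j}$, where the $Z_{i,j}\sim\nu_i$ are independent. Kept plays use separate independent outcomes.

The *ideal run* is allowed to read $Z_{i,c_i+1}$ in step 5 even if this entry has not yet been observed. It never fails, and it agrees with the actual run until the actual run ends. It therefore suffices to bound the plays and refills of the ideal run. In the ideal run, each entry read in step 5 is independent of the current stock and of all earlier answers.

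Let $\mathcal H_t$ consist of the internal randomness of $\pi$ and its first $t$ requests and answers. It determines the counts $T_i$, the capacities $c_i=\kappa(T_i)$ and the next request.

**Claim.** Given $\mathcal H_t$, the stock before request $t+1$ has law $\mathsf p_c$.

The claim holds for $t=0$, when all capacities are zero. Suppose that it holds for $t-1$. By Lemma 5.1, answer $t$ has conditional law $P_{S_t}$. Moreover, given $\mathcal H_t$, the stock before step 5 still has law $\mathsf p_c$, with the old capacities.

Step 5 increases each capacity by at most one, since $q<1$. If a capacity increases from $c_i$ to $c_i+1$, the new height equals $j\in\{0,\dots,c_i+1\}$ with probability
$$\frac1{c_i+1}\left(\frac{j}{c_i+2}+\frac{c_i+1-j}{c_i+2}\right)=\frac1{c_i+2}.$$
Different stacks are updated independently, and every added entry is fresh. This proves the claim.

It follows that the requests and answers of the ideal run have exactly the law of an ordinary execution of $\pi$ on $\nu$.

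### C.3 Regret

Given $\mathcal H_{t-1}$, request $t$ causes one kept play in expectation, by Lemma 5.1. Including diverted plays, it causes $1/(1-q)$ plays in expectation, all of the requested super arm. Together with Section C.1, this gives
$$N^A_S\le\frac{N^\pi_S}{(1-q)^2}\le\frac{N^\pi_S}{1-\eta/2}\le(1+\eta)N^\pi_S.$$

### C.4 Switching cost

Let $S_\circ$ maximize $N^\pi_S$. Every play belongs to a refill. Every switch lies between two refills, at least one of which is for a super arm other than $S_\circ$. The number of switches is therefore at most twice the number of such refills.

Let $D'$ be the number of requests other than $S_\circ$ in the ideal run, so that $\mathbb ED'=D$. Among these requests, consider the $(j+1)$-th one whose answer queries arm $i$. At that time $T_i\ge j$, so $c_i\ge\kappa(j)$. By part 3 of Lemma 5.1, the expected number of refills for super arms other than $S_\circ$ is at most
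$$(K+1)\,\mathbb E\sum_{j=0}^{D'-1}\frac1{1+\kappa(j)}.$$
Since $1+\kappa(j)\ge\max\{1,qj/2-\ell\}$, comparison with an integral gives
$$\sum_{j=0}^{D'-1}\frac1{1+\kappa(j)}\le\frac2q\Big(\ell+2+\ln\big(1+qD'/2\big)\Big)\le\frac8\eta\ln\big(30(K+1)(D'+1/\eta)\big).$$
Apply Jensen's inequality and multiply by $2/(1-q)\le8/3$. Since $64/3<22$, the theorem follows. ∎

## D Proof of Marginal Loss

### D.1 Proof of Theorem 5.4

We may assume $0<R_0\le Kn$. Set $L=\ln(Kn)$ and $\eta=\min\{1,\sqrt{\lambda KL/R_0}\}$, so that $1/\eta\le n$.

Let $\bar\pi$ run $\pi$ with probability $1/(1+\eta)$, and $\pi_0$ otherwise. Let $A=\mathrm{REFILL}(\bar\pi,\eta)$. Theorem 5.2 gives
$$Reg^A_\nu\le(1+\eta)Reg^{\bar\pi}_\nu=Reg^\pi_\nu+\eta\,Reg^{\pi_0}_\nu\le Reg^\pi_\nu+\eta R_0,$$
and $C^A_\nu=\mathcal O(KL/\eta)$. Substituting the value of $\eta$ completes the proof. ∎

### D.2 Proof of Corollary 5.6

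The assumptions imply those of Theorem 5.5. They also give
$$\frac{R}{\lambda K^3}\ge\frac{\sqrt n}{(\lambda K)^{5/2}}\ge n^{1/12}.$$
Theorem 5.5 then yields the lower bound $\Omega(\sqrt{\lambda KR\log n})$.

Moreover, $\ln(Kn)\le2\ln n$ and $\lambda K\ln n=\mathcal O(R)$. Theorem 5.4 and Fact A.1 give the matching upper bound. ∎

## E Proof of the Lower Bounds

In our construction, the optimal super arm is a secret shared among $k$ suboptimal super arms. The secret becomes readable once all of them have been played a certain unknown number of times. The baseline advances them together and stops at exactly that number. An algorithm that switches less often must overshoot. To obtain the logarithmic factor, we spread the unknown number over many scales.

### E.1 The construction

Set
$$h=\Big\lfloor\frac K{2m}\Big\rfloor\ge2,\qquad g=\frac1{20}\sqrt{\frac hn},\qquad G=mg,\qquad \rho=\frac{Gn}{16}.$$
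Then $Gn\ge R/40$ and $g\le\min\{1/4,K/R\}$.

Let $k\ge2$, and let $M$ be a positive multiple of four. Choose integers $1\le t_1<\dots<t_{M+1}$ and reals $\delta_j$ such that
$$\frac m4\ge\delta_1\ge\dots\ge\delta_M\ge\frac G8,\qquad kt_j\delta_j\le\rho\quad(j\le M).\tag{2}$$
We now draw a random instance. Let $J$ be uniform on $\{1,\dots,M\}$, and let $\theta$ be independent and uniform on $\{1,\dots,h\}^m$.

**Search super arms.** There are $m$ groups of $h$ Bernoulli arms. A search super arm contains one arm from each group. In group $a$, arm $\theta_a$ has mean $1/2+\delta_J/m$, and the other arms have means smaller by $g$. All these means lie in $[1/4,3/4]$.

**Share super arms.** There are $k$ share arms, and $m-1$ filler arms with constant outcome $1/2$. A share super arm consists of one share arm and all the fillers.

Take a large prime $p$. Let $s_J\in\mathbb F_p$ be a nonzero code for $\theta$, and set $s_j=0$ for $j\ne J$. Independently for each $j\le M$, draw polynomials $f_{1,j},\dots,f_{k,j}$ over $\mathbb F_p$, of degree less than $t_j$, uniformly subject to
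$$\sum_{i=1}^kf_{i,j}(0)=s_j.$$
These polynomials are part of the instance. A pull of share arm $i$ draws a uniform $x\in\mathbb F_p\setminus\{0\}$ and forms the token $(x,f_{i,1}(x),\dots,f_{i,M}(x))$. Its outcome is $1/2\pm\phi(\text{token})$ with a fair sign, where $\phi$ is a fixed injection into $(0,1/2]$.

Every share arm has mean $1/2$. The optimal super arm is therefore $\theta$, and every share super arm has gap $\delta_J$.

**The baseline.** For $j=1,2,\dots$, the baseline brings every share super arm up to $t_j$ plays and computes $s_j$ by interpolation. Once it finds $s_j\ne0$, it plays $\theta$ until the end. By (2), this takes at most $n/2$ rounds.

Unless some evaluation point is repeated, its regret is exactly $kt_J\delta_J$. Repetitions add at most $mn^3/(p-1)$ to its expected regret. This term vanishes as $p\to\infty$, and we omit it, since $\mathfrak M$ is a supremum over baselines.

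**Lemma E.1.** *Let $w=\min\{\rho,\ \min_{j\le M}k\delta_j(t_{j+1}-t_j)/2\}$. Averaged over the random instance, the marginal loss of every algorithm against this baseline is at least*
$$\min\left\{\frac w8,\ \frac{\lambda kM}{48},\ \frac{Gm}{1536(\delta_1-\delta_M)^2}\right\}.$$
*The last term is read as infinite when $\delta_1=\delta_M$.*

### E.2 Proof of Lemma E.1

Let $\tau_j$ be the first round by which every share super arm has been played $t_j$ times. Set $\tau_j=\infty$ if this does not happen within $n$ rounds, and let $\tau=\min\{\tau_J,n\}$. The *stopped history* consists of the actions up to and including round $\tau$, and the observations before round $\tau$.

**Step 1: the secret stays hidden.** In any stopped history, some share arm $i$ has been observed at fewer than $t_J$ points $x_l$. Add the polynomial $s_J\prod_l(1-x/x_l)$ to $f_{i,J}$. This changes no observed value and keeps the degree below $t_J$. It is a bijection between the polynomial tuples consistent with this history whose $J$-th secret is zero, and those whose $J$-th secret is $s_J$.

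Hence the joint law of $J$, $\theta$ and the stopped history does not change if all secrets are set to zero. We work in that model from now on, and call its law $P$.

**Step 2: searching is costly.** Let $N$ count the search plays up to round $\tau$, and let $N_a$ count those that use arm $\theta_a$ in group $a$. Let $P_a$ be obtained from $P$ by lowering the mean of that arm by $g$.

Under $P_a$, the index $\theta_a$ is independent of $J$ and the history. Hence $\mathbb E_aN_a=\mathbb E_aN/h$. For the joint laws of $J$, $\theta$ and the stopped history, Fact A.2 gives
$$n\,\mathrm{KL}(P_a\|P)\le\frac{6g^2n}{h}\,\mathbb E_aN\le\frac{\mathbb E_aN}{64}.$$
Applying Fact A.3 twice,
$$\sqrt{\mathbb E[N-N_a]}\ge\Big(\frac1{\sqrt2}-\frac18\Big)\sqrt{\mathbb E_aN},\qquad \sqrt{\mathbb EN}\le\frac98\sqrt{\mathbb E_aN}.$$
Thus $\mathbb E[N-N_a]\ge\mathbb EN/4$. Summing over the groups, the search plays up to round $\tau$ have expected regret at least $G\,\mathbb EN/4$.

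**Step 3: subtracting the baseline.** Let $W(t)$ be the number of share plays in the first $t$ rounds, and let $\mathrm{sw}(t)$ be the number of switches within those rounds. Define
$$F_j=\begin{cases}\delta_j\big(W(\tau_j)-kt_j\big)+\lambda\,\mathrm{sw}(\tau_j),&\tau_j<\infty,\\ \rho,&\tau_j=\infty.\end{cases}$$
These variables are nonnegative.

If $\tau_J=\infty$, then $N+W(\tau)=n$. In that case (2) gives
$$\frac G8N+\delta_JW(\tau)-kt_J\delta_J\ge\frac{Gn}8-\rho=\rho.$$
Combining this with Step 2, the average marginal loss is at least
$$\frac G8\,\mathbb EN+\mathbb EF_J.\tag{3}$$

**Step 4: overshoot or switch.** Put $z=\min\{w,\lambda kM/6\}$. We claim that for every sequence of $n$ plays, at least $M/4$ indices $j$ have $F_j\ge z$.

Call $j$ *tight* if $\tau_j<\infty$ and, at time $\tau_j$, more than $k/2$ share super arms have been played fewer than $t_{j+1}$ times. If $j$ is not tight, then $F_j\ge w$. So the claim holds when at least $M/4$ indices are not tight.

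Otherwise, more than $3M/4$ indices are tight. If $j$ is tight and $\tau_{j+1}<\infty$, then more than $k/2$ different super arms are played in $(\tau_j,\tau_{j+1}]$. This interval contains at least $\lfloor k/2\rfloor\ge k/3$ switches. Each of the last $M/4$ tight indices is preceded by at least $M/2$ tight indices, and therefore has $F_j\ge\lambda kM/6$. This proves the claim.

**Step 5: learning the scale is costly.** Let $P_\circ$ be obtained from $P$ by using $\delta_M$ in place of $\delta_J$ in the means of the search arms. Under $P_\circ$, the whole sequence of plays is independent of $J$. Step 4 gives $P_\circ(F_J\ge z)\ge1/4$.

The variable $F_J$ is determined by $J$ and the stopped history. For the joint laws of $J$, $\theta$ and the stopped history, Fact A.2 gives
$$\mathrm{KL}(P\|P_\circ)\le\frac{6(\delta_1-\delta_M)^2}{m}\,\mathbb EN.$$
If this divergence is at most $1/32$, then $P(F_J\ge z)\ge1/8$, and (3) is at least $z/8$. Otherwise, the first term of (3) is at least $Gm/(1536(\delta_1-\delta_M)^2)$. ∎

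### E.3 Proof of Theorem 5.5

Take $k=K-mh-(m-1)$, so that $K/4+1\le k\le K$ and the construction uses exactly $K$ arms. For $m=1$, the family is the ordinary $K$-armed bandit. Note that $n\ge16R$. We make two choices of the remaining parameters.

**One scale.** Let
$$M=4\big\lceil\sqrt{R/(\lambda k)}\,\big\rceil,\qquad b=\Big\lfloor\frac n{2kM}\Big\rfloor,\qquad t_j=jb,\qquad\delta_j=\frac G8.$$
Since $\lambda k\le R$, we have $2kM\le16\sqrt{kR/\lambda}\le16R\le n$. So $b\ge1$ and (2) holds. Also $w\ge Gn/(64M)$. Lemma E.1 gives a marginal loss of
$$\Omega\big(\sqrt{\lambda kR}\big).\tag{4}$$

**Many scales.** Let $\Lambda=(R/(\lambda K^3))^{1/5}$. If $\Lambda$ is below a sufficiently large universal constant, (4) already proves the theorem. Otherwise, set
$$\beta=\sqrt{\frac{\lambda K\ln\Lambda}{R}}=\frac{\sqrt{\ln\Lambda}}{K\Lambda^{5/2}},\qquad M=4\Big\lfloor\frac{\ln\Lambda}{8\beta}\Big\rfloor,$$
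$$t_1=\Big\lceil\frac n{4k\Lambda}\Big\rceil,\qquad t_{j+1}=\lceil(1+\beta)t_j\rceil,\qquad\delta_j=\frac\rho{kt_j}.$$

We first check (2). Since $n\ge16R\ge16K^3\Lambda^5$, we have $\beta t_1\ge1$ and $t_1\le n/(2k\Lambda)$. Hence $t_{j+1}\le(1+2\beta)t_j$, and
$$t_M\le t_1e^{2\beta M}\le t_1\Lambda\le\frac n{2k}.$$
This gives $\delta_M\ge G/8$. Also $\delta_1\le G\Lambda/4\le m/4$, because $g\le K/R\le\Lambda^{-5}$.

The three quantities in Lemma E.1 satisfy
$$w\ge\frac{\beta\rho}2=\Omega(\beta R),\qquad \lambda kM=\Omega\Big(\frac{\lambda K\ln\Lambda}{\beta}\Big)=\Omega(\beta R),$$
$$\frac{Gm}{(\delta_1-\delta_M)^2}\ge\frac{16}{g\Lambda^2}\ge\frac{R}{K\Lambda^2}\ge\beta R.$$
Since $\beta R=\sqrt{\lambda KR\ln\Lambda}$, the theorem follows. ∎

### E.4 Proof of Theorem 5.7

Let $d=\lceil\log_2n\rceil$ and $a=1/(2\sqrt n)$. The two instances are indexed by a uniform sign $s\in\{-1,1\}$. For each $i\le d$, take one pair of Bernoulli arms with means $1/2\pm sa2^{-i}$, and a second pair with means $1/2\pm a2^{-i}$.

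Choosing one arm from each of the $2d$ pairs gives expected reward $d+a(sx+y)$. Here $x$ and $y$ lie in the grid $\{\sum_{i\le d}\pm2^{-i}\}$, which is within $1/n$ of every point of $[-1,1]$. For each $x$, include in $\mathcal S$ one super arm, whose $y$ is nearest to $-x^2/2$. Its expected reward is within $a/n$ of $d+a(sx-x^2/2)$.

Flipping the outcome of the minus arm of a pair gives the law of the plus arm. So all super arms provide the same information. Let $W_t$ be the log-likelihood ratio of $s=1$ against $s=-1$ before round $t$. Given $s$, it is a random walk whose law does not depend on the algorithm. Its steps have size $\mathcal O(a)$, mean $\mathcal O(a^2)$ and variance $\Theta(a^2)$. The posterior mean of $s$ is $z_t=\tanh(W_t/2)$.

The baseline plays the grid point nearest to $z_t$. By completing the square, an algorithm that plays $x_t$ has average marginal loss at least
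$$\mathbb E\Big[\frac a2\sum_{t\le n}(x_t-z_t)^2+\lambda\,\mathrm{sw}(n)\Big]-3a.\tag{5}$$

Let $b=\lceil\lambda^{1/2}n^{3/4}/4\rceil$, and take $\lfloor n/(2b)\rfloor$ disjoint blocks of $2b$ consecutive rounds. In each block, either a switch occurs or $x_t$ is constant. In the second case,
$$(x_t-z_t)^2+(x_{t+b}-z_{t+b})^2\ge\tfrac12(z_{t+b}-z_t)^2$$
for every $t$ in the first half of the block. Summing over these $t$ and using concavity, the block contributes to (5) at least
$$\mathbb E\min\Big\{\lambda,\ \frac a4\sum_t(z_{t+b}-z_t)^2\Big\}\ge\frac1b\sum_t\mathbb E\min\Big\{\lambda,\ \frac{ab}4(z_{t+b}-z_t)^2\Big\}.$$

Condition on $s$. Since $a^2n\le1$, Chebyshev's inequality shows that $|W_t|$ is at most a universal constant with probability at least $1/2$. The increment $W_{t+b}-W_t$ is independent of $W_t$. It has second moment $\Omega(a^2b)$ and fourth moment $\mathcal O(a^4b^2)$. By the Paley–Zygmund inequality, its absolute value is $\Omega(a\sqrt b)$ with probability $\Omega(1)$.

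On the intersection of these events, $|z_{t+b}-z_t|=\Omega(a\sqrt b)$. Indeed, $a\sqrt b\le1$, and $\tanh$ is increasing with derivative bounded below on bounded intervals.

Each block therefore contributes $\Omega(\min\{\lambda,a^3b^2\})=\Omega(\lambda)$. For large $n$, (5) is $\Omega(\lambda n/b)=\Omega(\lambda^{1/2}n^{1/4})$. ∎

### E.5 Proof of Theorem 5.8

Keep the search arms of Section E.1. At least $K/2$ base arms remain. As share super arms, choose
$$k=\min\left\{\binom{\lfloor K/2\rfloor}{m},\ \Big\lfloor\frac R\lambda\Big\rfloor\right\}\ge2$$
distinct $m$-subsets of the remaining arms. Give each subset its own polynomials, as before.

In every round, draw a token for each subset. Split it into $m$ uniformly random vectors over $\mathbb F_p$ that sum to the token, and give one vector to each member of the subset. Each base arm encodes all the vectors it receives in an outcome $1/2\pm\phi(\cdot)$, with a fair sign and an injective $\phi$. Its mean is $1/2$.

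Playing a share super arm reveals its own token. It reveals at most $m-1$ pieces of any other token, and these pieces are uniform and independent of all the tokens. The observation is therefore equivalent to the token of the played super arm together with independent noise.

Lemma E.1 applies unchanged. The derivation of (4) used only $k\ge2$, $\lambda k\le R$ and $n\ge16R$. The marginal loss is thus $\Omega(\sqrt{\lambda kR})$, which is the stated bound. ∎
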